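# A SHORT CONVERGENCE PROOF FOR SINGLE-TIMESCALE NEURAL ACTOR-CRITIC IN CONTINUOUS SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Single-timescale actor-critic (AC) updates a policy, a value network and a reward estimate along one trajectory. A recent analysis in continuous state and action spaces bounds the three resulting mean-square errors by $\mathcal O(\log^2T/\sqrt T)+\widetilde{\mathcal O}(1/\sqrt m)+\mathcal O(\epsilon_{\rm app})$. Here $T$ counts iterations, $m$ is the network width and $\epsilon_{\rm app}$ is the critic's approximation error. We give a short, self-contained proof of that theorem. All the randomness is handled by one lemma, which says that the mean drift of a bounded smooth function cannot be very negative on average. Three choices of the function give three linear inequalities, and these imply the theorem. The argument also removes the logarithms and squares the last two terms.

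## 1 INTRODUCTION

AC algorithms improve a policy (the actor) with the help of a learned value function (the critic). They are called single-timescale when the stepsizes have a fixed ratio. The critic then tracks a target that moves on its own timescale, using samples from a chain whose kernel changes at every step.

The manuscript *Provable Convergence of Single-Timescale Neural Actor-Critic in Continuous Spaces*, cited below as [S], gives a finite-time guarantee in this setting (its Theorem 4.9). Its proof expands three stochastic recursions and compares four Markovian noise terms, one at a time, with an auxiliary chain.

We remove the noise first, for an arbitrary test function, and only then consider the three errors. What remains is a calculation with the mean update. Table 1 compares the two proofs.

**Table 1:** Ingredients of the two proofs

| | [S] | This paper |
|---|---|---|
| Stochastic recursions | three | one |
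| Markovian noise | auxiliary chain, a comparison lemma, four noise lemmas | one telescoping sum |
| Perturbation of the chain | uses Mitrophanov (2005) | two operator identities |
| Smoothness of the objective | cited from Zhang et al. (2020) | proved |
| Smoothness of the network | cited from Liu et al. (2020) | proved |
| Conditions on the stepsize ratio | three inequalities | one gain condition |

### 1.1 Main Contributions

- We prove Theorem 4.9 of [S], for the same algorithm, from four short lemmas. Every lemma is proved here, and no result of [S] or of the AC literature is invoked.
- We obtain the bound $\mathcal O(T^{-1/2}+m^{-1}+\epsilon_{\rm app}^2)$ under Markovian sampling, with no burn-in period. The width term disappears when the critic is close enough to linear.

The individual tools are known, and Appendix A credits them. Our contribution is the shorter route through them.

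**Notation.** Vectors carry the Euclidean norm and matrices the spectral norm, and $d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. A term $\mathcal O(a)$ is at most a constant times $a$ in norm. The constant may depend on the constants in Assumptions 4.1–4.7 and on $U_r,U_\omega,K,\sigma(0),\eta_0$. It has no further dependence on $T,\tau,m,c$ or $\epsilon_{\rm app}$.

## 2 PRELIMINARIES

**Markov Decision Process.** The state space $\mathcal S$ and action space $\mathcal A$ are finite or continuous subsets of Euclidean spaces. The transition kernel is $\mathcal P$, and the reward satisfies $|r|\le U_r$. Policies have densities $\pi_\theta(a|s)$, with $\theta\in\mathbb R^d$. Under $\pi_\theta$, the state chain has transition operator $P_\theta$ and stationary law $\mu_\theta$.

We write $\mathbb E_\theta$ for expectation over a transition $O=(s,a,s')$ with $s\sim\mu_\theta$, $a\sim\pi_\theta(\cdot|s)$ and $s'\sim\mathcal P(\cdot|s,a)$. In $\mathbb E_\theta[\,\cdot\,|s]$, the first state is fixed and arbitrary. With $r_\theta(s)=\mathbb E_\theta[r(s,a)|s]$, the time-average reward and the value function are

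$$J(\theta)=\mathbb E_\theta[r(s,a)],\qquad V_\theta=\sum_{k\ge0}\big(P_\theta^kr_\theta-J(\theta)\big).\tag{1}$$

## 3 THE SINGLE-TIMESCALE NEURAL ACTOR-CRITIC ALGORITHM

### 3.1 Parameterization of the Value Function

The critic of [S] has depth $K$, width $m$ and a fixed output vector $b$:

$$s^{(0)}=s,\qquad s^{(k)}=\frac{\sigma(W^{(k)}s^{(k-1)})}{\sqrt m}\quad(1\le k\le K),\qquad \widehat V(\omega;s)=\frac{b^\top s^{(K)}}{\sqrt m}.\tag{2}$$

The vector $\omega$ lists the entries of all the $W^{(k)}$. It is kept in the closed ball $\mathcal B$ of radius $U_\omega>0$ about its initial value $\omega_0$. We use the architecture only through the following bounds, which Lemma C.1 establishes on $\mathcal B$, uniformly in $s$:

$$|\widehat V|\le U_v,\qquad\|\nabla_\omega\widehat V\|\le L_v,\qquad\nabla_\omega\widehat V\text{ is }H_v\text{-Lipschitz in }\omega.\tag{3}$$

### 3.2 Algorithm Design

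**Algorithm 1** (from [S]). Start from $\eta_0,\omega_0,\theta_0,s_0$. For $t=0,\dots,T-1$, draw $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and $s_{t+1}\sim\mathcal P(\cdot|s_t,a_t)$, and set

$$\begin{aligned}
\delta_t&=r(s_t,a_t)-\eta_t+\widehat V(\omega_t;s_{t+1})-\widehat V(\omega_t;s_t),\\
\eta_{t+1}&=\eta_t+\gamma\,(r(s_t,a_t)-\eta_t),\\
\omega_{t+1}&=\operatorname{proj}_{\mathcal B}\big(\omega_t+\beta\,\delta_t\nabla_\omega\widehat V(\omega_t;s_t)\big),\\
\theta_{t+1}&=\theta_t+\alpha\,\delta_t\nabla\log\pi_{\theta_t}(a_t|s_t).
\end{aligned}$$

## 4 ANALYSIS OF SINGLE-TIMESCALE NEURAL ACTOR-CRITIC

### 4.1 Assumptions

We keep the numbering of [S]. We condition on $\omega_0$, and we do not need its Gaussian law or the entrywise bounds on hidden layers assumed there.

**Assumption 4.1** (Architecture). States satisfy $\|s\|\le1$, and $|b_i|\le1$ for all $i$. The activation $\sigma$ is $L_a$-Lipschitz and has an $H_a$-Lipschitz derivative.

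**Assumption 4.2** (Initial weights). For every $k$, $\|W_0^{(k)}\|\le C_0\sqrt m$.

Let $\omega^*(\theta)\in\mathcal B$ be the optimal critic, which gives the best fit to $V_\theta$ in $L^2(\mu_\theta)$. Let $\epsilon_{\rm app}$ bound its error for all $\theta$:

$$\mathbb E_\theta\big[(\widehat V(\omega^*(\theta);s)-V_\theta(s))^2\big]\le\epsilon_{\rm app}^2.\tag{4}$$

**Assumption 4.3** (Optimal critic). The map $\omega^*$ is $L_*$-Lipschitz, and its Jacobian $\nabla\omega^*$ is $L_s$-Lipschitz.

The next two assumptions concern $f=\widehat V(\omega;\cdot)-\widehat V(\omega^*(\theta);\cdot)$, for any $\theta$ and any $\omega\in\mathcal B$. Here $\|f\|^2=\int_{\mathcal S}f^2\,ds$ and $\lambda_1,\lambda_2>0$. We put $\lambda=\lambda_1^2\lambda_2$.

**Assumption 4.4** (Regularity). $\|f\|\ge\lambda_1\|\omega-\omega^*(\theta)\|$.

**Assumption 4.5** (Exploration). $\int f\,(I-P_\theta)f\,d\mu_\theta\ge\lambda_2\|f\|^2$.

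**Assumption 4.6** (Uniform ergodicity). For some $C>0$ and $\rho\in(0,1)$, we have $d_{TV}(P_\theta^k(s,\cdot),\mu_\theta)\le C\rho^k$ for all $\theta$, $s$ and $k\ge0$.

**Assumption 4.7** (Policy). For all $\theta,\theta',s,a$:

(a) $\|\nabla\log\pi_\theta(a|s)\|\le B$;

(b) $\|\nabla\log\pi_\theta(a|s)-\nabla\log\pi_{\theta'}(a|s)\|\le L_l\|\theta-\theta'\|$;

(c) $d_{TV}(\pi_\theta(\cdot|s),\pi_{\theta'}(\cdot|s))\le L_\pi\|\theta-\theta'\|$.

We have made two conventions of [S] explicit. First, the inclusion $\omega^*(\theta)\in\mathcal B$ is adopted in its Section 3.2 and used in the proof of its Theorem F.5. Second, its Assumption 4.5 is worded for a network but applied, in its Eq. (22), to the difference $f$. We state the form that is applied, and Remark 4.10 covers the other reading.

### 4.2 Finite-Time Analysis

Let $y_t=\eta_t-J(\theta_t)$ and $z_t=\omega_t-\omega^*(\theta_t)$. The nonlinearity of the critic enters through

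$$\epsilon_{\rm nl}=\begin{cases}0&\text{if }4U_\omega L_vH_v\le\lambda,\\ H_v&\text{otherwise.}\end{cases}$$

**Theorem 4.8.** *Under Assumptions 4.1–4.7, there is a constant $c_0\in(0,1]$, depending only on the problem parameters, with the following property. Run Algorithm 1 with $\alpha=c/\sqrt T$ and $\beta=\gamma=1/\sqrt T$, where $0<c\le c_0$. Then, for all integers $T\ge1$ and $0\le\tau\le T/2$,*

$$\frac1{T-\tau}\sum_{t=\tau}^{T-1}\mathbb E\Big[y_t^2+\|z_t\|^2+\|\nabla J(\theta_t)\|^2\Big]=\mathcal O\Big(\frac1{c\sqrt T}+\epsilon_{\rm nl}^2+\epsilon_{\rm app}^2\Big).\tag{5}$$

*For the network (2), $\epsilon_{\rm nl}^2=\mathcal O(1/m)$. The bound (5) also holds for any other critic satisfying (3) and Assumptions 4.3–4.7, with constants depending on upper bounds for $U_v,L_v,H_v$.*

**Corollary 4.9** (Theorem 4.9 of [S]). *Fix $c\in(0,c_0]$ as a problem constant, and let $\tau_T=\min\{i\ge0:C\rho^{i-1}\le T^{-1/2}\}$. For $T\ge\max\{2,2\tau_T\}$, the averages of $\mathbb Ey_t^2$, $\mathbb E\|z_t\|^2$ and $\mathbb E\|\nabla J(\theta_t)\|^2$ over $\tau_T\le t<T$ are each*

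$$\mathcal O\Big(\frac{\log^2T}{\sqrt T}\Big)+\mathcal O\Big(\frac1{\sqrt m}\Big)+\mathcal O(\epsilon_{\rm app}).$$

*Proof.* Take $\tau=\tau_T$ in (5). The left side is $\mathcal O(1)$, because $\eta_t$, $z_t$, $J$ and $\nabla J$ are bounded (Appendix B and Lemma C.3). Hence $\epsilon_{\rm app}^2$ may be replaced by $\min\{\epsilon_{\rm app}^2,1\}\le\epsilon_{\rm app}$. □

**Remark 4.10** (The constant $\lambda_1$). Eq. (2) divides the last hidden layer by $\sqrt m$ twice, and the proof of Lemma C.1 gives $\|\nabla_\omega\widehat V\|=\mathcal O(m^{-1/2})$. With $|\mathcal S|=\int_{\mathcal S}ds<\infty$, Assumption 4.4 therefore forces $\lambda_1=\mathcal O(\sqrt{|\mathcal S|/m})$. So, here as in [S], $\lambda_1$ cannot stay fixed as $m\to\infty$, and the bounds should be read at a given width.

It also follows that every bounded quantity is $\mathcal O(m^{-1/2})$ once constants may depend on $1/\lambda_1$ and $|\mathcal S|$. Corollary 4.9 thus remains true, for a degenerate reason, if Assumption 4.5 is imposed only on single networks. The proof of Theorem 4.8 makes no use of this observation. That theorem covers general critics, including linear ones, and has no width term when $\epsilon_{\rm nl}=0$.

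## 5 CONCLUSION AND DISCUSSION

The convergence theorem comes down to one feedback loop. Up to small additive errors, the reward and critic errors are $\mathcal O(c)$ times the actor's mean update, and that update is at most a constant times those errors. For small $c$, all three must be small. Markovian sampling adds only a bounded correction to a telescoping sum. A meaningful infinite-width limit would require weakening Assumption 4.4, which we have not attempted.

## REFERENCES

[S] Anonymous. Provable convergence of single-timescale neural actor-critic in continuous spaces. Manuscript under double-blind review.

A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

X.-R. Cao. *Stochastic Learning and Optimization: A Sensitivity-Based Approach*. Springer, 2007.

A. Carè, B. C. Csáji, B. Gerencsér, L. Gerencsér, and M. Rásonyi. Stochastic approximation in a Markovian framework revisited: Lipschitz continuity of the Poisson equation. arXiv:1906.09464, 2019.

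T. Chen, Y. Sun, and W. Yin. Closing the gap: Tighter analysis of alternating stochastic gradient methods for bilevel problems. *NeurIPS*, 2021.

X. Chen and L. Zhao. Finite-time analysis of single-timescale actor-critic. *NeurIPS*, 2023.

X. Chen and L. Zhao. On the convergence of continuous single-timescale actor-critic. *ICML*, PMLR 267:9829–9859, 2025.

X. Chen, F. Zhang, K. Yan, and L. Zhao. Finite-time analysis of actor-critic methods with deep neural network approximation. *ICLR*, 2026.

I. Hamza and Z. Chen. Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639, 2026.

B. Karimi, B. Miasojedow, E. Moulines, and H.-T. Wai. Non-asymptotic analysis of biased stochastic approximation scheme. *COLT*, 2019.

V. Konda and J. Tsitsiklis. On actor-critic algorithms. *SIAM J. Control Optim.*, 42(4), 2003.

H. Kushner and G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

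C. Liu, L. Zhu, and M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. *NeurIPS*, 2020.

A. Yu. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. *J. Appl. Probab.*, 42(4), 2005.

A. Olshevsky and B. Gharesifard. A small gain analysis of single timescale actor critic. *SIAM J. Control Optim.*, 61(2), 2023.

P. Schweitzer. Perturbation theory and finite Markov chains. *J. Appl. Probab.*, 5(2), 1968.

H. Shen and T. Chen. A single-timescale analysis for stochastic approximation with multiple coupled sequences. arXiv:2206.10414, 2022.

R. Sutton, D. McAllester, S. Singh, and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 1999.

H. Tian, A. Olshevsky, and Y. Paschalidis. Convergence of actor-critic with multi-layer neural networks. *NeurIPS*, 2023.

Y. Wu, W. Zhang, P. Xu, and Q. Gu. A finite-time analysis of two time-scale actor-critic methods. *NeurIPS*, 2020.

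K. Zhang, A. Koppel, H. Zhu, and T. Başar. Global convergence of policy gradient methods to (almost) locally optimal policies. *SIAM J. Control Optim.*, 58(6), 2020.

S. Zou, T. Xu, and Y. Liang. Finite-sample analysis for SARSA with linear function approximation. *NeurIPS*, 2019.

# APPENDIX

## A RELATED WORK

**Single-timescale AC.** Chen et al. (2021) and Shen & Chen (2022) exploit the smoothness of the critic's moving target. We use that idea, together with the device from Chen et al. (2021) of retaining the squared mean update of the actor. The general theorem of Shen & Chen requires the conditional bias of the noise to vanish with the stepsize, so it does not directly cover Algorithm 1.

Our closing step is a small-gain argument, as in Olshevsky & Gharesifard (2023) and Chen & Zhao (2023). Hamza & Chen (2026) use a related argument for tabular off-policy AC. Neural critics are treated by Tian et al. (2023) and [S], and our estimate (10) follows the decomposition in Eq. (22) of [S].

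Two further papers are close to this one. Chen & Zhao (2025) give a Lyapunov analysis in continuous spaces. Chen et al. (2026) state a rate $\widetilde{\mathcal O}(T^{-1/2})$ for neural AC with time-average reward, so we claim no priority for a bound without a width term. We describe these two papers from their abstracts, and our detailed comparison is with [S].

**Markovian noise.** The auxiliary chain in [S] comes from Zou et al. (2019) and Wu et al. (2020). We use the older method of correcting a test function by a solution of the Poisson equation (Benveniste et al., 1990; Kushner & Yin, 2003). Konda & Tsitsiklis (2003) use the Poisson equation in their asymptotic analysis of AC. Lemma C.4 is a variant, allowing projection, of the finite-time argument of Karimi et al. (2019).

Carè et al. (2019) study the Lipschitz dependence of Poisson solutions in greater generality, and identities such as (13) go back to Schweitzer (1968). Lemma C.3 is the policy gradient theorem (Sutton et al., 1999), derived from the performance difference formula (see Cao, 2007).

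## B ADDITIONAL NOTATIONS

Throughout, $0<c\le1$ and $\beta=T^{-1/2}$. Put $x=(\eta,\omega,\theta)$ and $U=\max\{U_r,|\eta_0|\}$. Each $\eta_{t+1}$ is a convex combination of $\eta_t$ and a reward, so the iterates stay in $\mathcal X=[-U,U]\times\mathcal B\times\mathbb R^d$. With $O_t=(s_t,a_t,s_{t+1})$, Algorithm 1 is the single recursion

$$x_{t+1}=\Pi\big(x_t+\beta F(x_t,O_t)\big),\qquad F=\big(r-\eta,\ \ \delta\,\nabla_\omega\widehat V(\omega;s),\ \ c\,\delta\,\nabla\log\pi_\theta(a|s)\big).$$

Here $\delta=r-\eta+\widehat V(\omega;s')-\widehat V(\omega;s)$, and $\Pi$ projects the $\omega$ coordinate onto $\mathcal B$.

Call a measurable scalar or vector function $p(x,O)$ **regular** if it is bounded and Lipschitz in $x$, with constants $\mathcal O(1)$ uniformly in $O$. Sums, products and inner products of regular functions are regular. By (3) and Assumption 4.7(a,b), $F$ is regular on $\mathcal X$.

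Let $\mathcal X^+$ be $\mathcal X$ with the radius of $\mathcal B$ increased by $\sup\|F\|$. This convex set contains every unprojected update.

Write $\bar p(x)=\mathbb E_\theta[p(x,O)]$, $y=\eta-J(\theta)$ and $z=\omega-\omega^*(\theta)$. The mean update is

$$\bar F=(-y,\ g,\ c\,h),\qquad g=\mathbb E_\theta[\delta\,\nabla_\omega\widehat V(\omega;s)],\qquad h=\mathbb E_\theta[\delta\,\nabla\log\pi_\theta(a|s)].$$

The temporal-difference error of the true value function is $\delta^*_\theta=r-J(\theta)+V_\theta(s')-V_\theta(s)$. Finally, for a function $q$ on $\mathcal X$, set

$$\operatorname{Av}q=\frac1{T-\tau}\sum_{t=\tau}^{T-1}\mathbb E\,q(x_t).$$

This is integration against a probability measure, so the Cauchy–Schwarz and Minkowski inequalities apply.

## C PRELIMINARY LEMMAS

**Lemma C.1** (Network). *The network (2) satisfies (3) with $U_v,L_v=\mathcal O(1)$ and $H_v=\mathcal O(m^{-1/2})$.*

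**Lemma C.2** (Poisson equation). *If $p$ is regular, then so is $\bar p$, and there is a regular $u(x,s)$ such that, for all $x$ and $s$,*

$$\mathbb E_\theta\big[p(x,O)+u(x,s')\,\big|\,s\big]=\bar p(x)+u(x,s).\tag{6}$$

*For $p=r$ one can take $u=V_\theta$. In particular, $\delta_\theta^*$ is regular and $\mathbb E_\theta[\delta^*_\theta|s]=0$.*

**Lemma C.3** (Policy gradient). *We have $\nabla J(\theta)=\mathbb E_\theta[\delta^*_\theta\nabla\log\pi_\theta(a|s)]$, and $\nabla J$ is regular. In particular, $\|\nabla J\|\le L_J$ for a constant $L_J=\mathcal O(1)$.*

**Lemma C.4** (Averaging). *Let $\phi:\mathcal X^+\to\mathbb R$ and $\nabla\phi$ be regular on $\mathcal X^+$, and suppose $\phi\circ\Pi\le\phi$. Then*

$$-\operatorname{Av}\langle\nabla\phi,\bar F\rangle\le\mathcal O(T^{-1/2}).$$

## D PROOF OF MAIN THEOREM

We apply Lemma C.4 to $\frac12y^2$, $\frac12\|z\|^2$ and $-J$. Their gradients are

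$$(y,\ 0,\ -y\nabla J),\qquad(0,\ z,\ -(\nabla\omega^*)^\top z),\qquad(0,\ 0,\ -\nabla J).$$

The three functions and their gradients are regular on $\mathcal X^+$, by Lemma C.3 and Assumption 4.3. The projection leaves the first and third functions unchanged. It cannot increase the second, because $\omega^*(\theta)\in\mathcal B$.

Define finite nonnegative numbers $Y,Z,G,M,\xi$ by

$$Y^2=\operatorname{Av}y^2,\quad Z^2=\operatorname{Av}\|z\|^2,\quad G^2=\operatorname{Av}\|\nabla J\|^2,\quad M^2=\operatorname{Av}\|h\|^2,\quad\xi^2=\frac1{c\sqrt T}+\epsilon_{\rm nl}^2+\epsilon_{\rm app}^2.$$

We must show that $Y,Z,G=\mathcal O(\xi)$. We will use the fact that, for nonnegative numbers, $X^2\le a_1X+a_2^2$ implies $X\le a_1+a_2$.

### D.1 Step 1: Reward estimation error

For $\phi=\frac12y^2$ we have $-\langle\nabla\phi,\bar F\rangle=y^2+cy\langle\nabla J,h\rangle$. Lemma C.4 and Cauchy–Schwarz give $Y^2\le cL_JYM+\mathcal O(\xi^2)$. Hence

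$$Y\le cL_JM+\mathcal O(\xi).\tag{7}$$

### D.2 Step 2: Critic error

Fix $x\in\mathcal X$ and define three functions of the state:

$$f=\widehat V(\omega;\cdot)-\widehat V(\omega^*(\theta);\cdot),\qquad e=\widehat V(\omega^*(\theta);\cdot)-V_\theta,\qquad\ell=\langle z,\nabla_\omega\widehat V(\omega;\cdot)\rangle.$$

Write $\Delta f=f(s')-f(s)$, and define $\Delta e$ likewise. Then

$$\delta-\delta_\theta^*=\Delta f+\Delta e-y.\tag{8}$$

By (3), Taylor's formula and (4), and because $s$ and $s'$ both have law $\mu_\theta$,

$$|f|,|\ell|\le L_v\|z\|,\qquad|\ell-f|\le\tfrac12H_v\|z\|^2,\qquad\mathbb E_\theta|\Delta e|\le2\epsilon_{\rm app}.\tag{9}$$

Since $\mathbb E_\theta[\delta^*_\theta|s]=0$, we have $\langle z,g\rangle=\mathbb E_\theta[\ell(s)(\delta-\delta_\theta^*)]$. Therefore

$$\begin{aligned}\langle z,g\rangle&=\mathbb E_\theta[f(s)\Delta f]+\mathbb E_\theta[(\ell-f)(s)\Delta f]+\mathbb E_\theta[\ell(s)(\Delta e-y)]\\&\le-\lambda\|z\|^2+L_vH_v\|z\|^3+L_v\|z\|\,(|y|+2\epsilon_{\rm app}).\end{aligned}\tag{10}$$

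The first term is bounded by Assumptions 4.4 and 4.5, and the other two by (9). As $\|z\|\le2U_\omega$, the cubic term is at most $\frac\lambda2\|z\|^2+\mathcal O(\epsilon_{\rm nl})\|z\|$ in both cases of the definition of $\epsilon_{\rm nl}$.

For $\phi=\frac12\|z\|^2$ we have $-\langle\nabla\phi,\bar F\rangle=-\langle z,g\rangle+c\langle z,\nabla\omega^*h\rangle$. Lemma C.4, (10) and Cauchy–Schwarz give

$$\tfrac\lambda2Z^2\le Z\big(L_vY+cL_*M+\mathcal O(\xi)\big)+\mathcal O(\xi^2).$$

Hence

$$Z\le\tfrac2\lambda(L_vY+cL_*M)+\mathcal O(\xi).\tag{11}$$

### D.3 Step 3: Policy gradient norm

For $\phi=-J$, Lemma C.4 gives $c\operatorname{Av}\langle\nabla J,h\rangle\le\mathcal O(T^{-1/2})$, so $\operatorname{Av}\langle\nabla J,h\rangle\le\mathcal O(\xi^2)$. By Lemma C.3, (8) and (9),

$$\|h-\nabla J\|\le B\,\mathbb E_\theta|\delta-\delta^*_\theta|\le B\,(|y|+2L_v\|z\|+2\epsilon_{\rm app}).$$

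Average the identity $\|\nabla J\|^2+\|h\|^2=\|h-\nabla J\|^2+2\langle\nabla J,h\rangle$ and apply Minkowski's inequality. This gives

$$\sqrt{G^2+M^2}\le B\,(Y+2L_vZ)+\mathcal O(\xi).\tag{12}$$

### D.4 Step 4: Combining the three inequalities

Substituting (11) and (7) into (12) yields

$$\sqrt{G^2+M^2}\le c\kappa M+\mathcal O(\xi),\qquad\kappa=B\Big(L_J+\frac{4L_v}\lambda(L_vL_J+L_*)\Big).$$

Set $c_0=\min\{1,1/(2\kappa)\}$. For $c\le c_0$, the term $c\kappa M$ is at most half the left side, so $G,M=\mathcal O(\xi)$. Then (7) gives $Y=\mathcal O(\xi)$, and (11) gives $Z=\mathcal O(\xi)$. This proves (5).

The architecture entered only through (3), and Lemma C.1 gives $\epsilon_{\rm nl}^2=\mathcal O(1/m)$ for the network (2). This completes the proof of Theorem 4.8. □

## E PROOF OF PRELIMINARY LEMMAS

**Proof of Lemma C.1.** Fix $s$. For a vector or matrix function $v$ of $\omega\in\mathcal B$, put $[v]=\sup\|v\|+\operatorname{Lip}(v)$, so that $[Av]\le[A][v]$. A dot denotes the derivative in an arbitrary fixed unit direction of $\omega$. We show by induction that, uniformly in the direction,

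$$[s^{(k)}]=\mathcal O(1),\qquad[\dot s^{(k)}]=\mathcal O(m^{-1/2}).$$

The case $k=0$ is immediate. For $k\ge1$, let $W=W^{(k)}$ and $v=Ws^{(k-1)}$. Assumption 4.2 gives $[W]=\mathcal O(\sqrt m)$, and $\dot W$ is a constant matrix of norm at most $1$. Thus

$$\|v\|=\mathcal O(\sqrt m),\qquad[\dot v]=[\dot Ws^{(k-1)}+W\dot s^{(k-1)}]=\mathcal O(1).$$

The direction is arbitrary and $\mathcal B$ is convex, so $\operatorname{Lip}(v)=\mathcal O(1)$. The matrix $\Sigma=\operatorname{diag}\sigma'(v)$ then satisfies $[\Sigma]\le L_a+H_a\operatorname{Lip}(v)=\mathcal O(1)$.

It follows that $[\dot s^{(k)}]=m^{-1/2}[\Sigma\dot v]=\mathcal O(m^{-1/2})$, which also bounds $\operatorname{Lip}(s^{(k)})$. The estimate $\|s^{(k)}\|\le|\sigma(0)|+L_a\|v\|/\sqrt m=\mathcal O(1)$ completes the induction.

Since $\|b\|\le\sqrt m$, the bounds for $s^{(K)}$ and $\dot s^{(K)}$ pass to $\widehat V$ and to each of its unit directional derivatives. □

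This argument relies on the scaling in (2). It does not reprove the more general Hessian bounds of Liu et al. (2020).

**Proof of Lemma C.2.** We work with operators on bounded measurable functions of $s$, in the supremum norm. Regard $\mu_\theta$ as the operator that sends a function to the constant function equal to its mean. By Assumption 4.6,

$$R_\theta=\sum_{k\ge0}(P_\theta^k-\mu_\theta)$$

has norm at most $2C/(1-\rho)$. It annihilates constants and satisfies

$$\mu_\theta R_\theta=0,\qquad(I-P_\theta)R_\theta=R_\theta(I-P_\theta)=I-\mu_\theta.$$

Let $P,\mu,R$ correspond to $\theta$, and let $P',\mu',R'$ correspond to $\theta'$. Writing $P'-P=(I-P)-(I-P')$, we get $\mu'(P'-P)R=\mu'-\mu$ and $R'(P'-P)R=R'-R+\mu'R$. That is,

$$\mu'-\mu=\mu'(P'-P)R,\qquad R'-R=R'(P'-P)R-(\mu'-\mu)R.\tag{13}$$

Assumption 4.7(c) gives $\|P'-P\|\le2L_\pi\|\theta'-\theta\|$. So $\mu_\theta$ and $R_\theta$ are bounded and Lipschitz in $\theta$, in operator norm.

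By the same assumption, $p_x(s)=\mathbb E_\theta[p(x,O)|s]$ is regular. Hence $\bar p(x)=\mu_\theta p_x$ and $u(x,\cdot)=R_\theta p_x$ are regular. The identity $(I-P_\theta)u=p_x-\bar p$ is (6). For $p=r$, Eq. (1) gives $\bar p=J$ and $u=V_\theta$. □

**Proof of Lemma C.3.** Fix $\theta$, and let $\theta'=\theta+v$ with $\|v\|\le1$. By Assumption 4.7(a,b), uniformly in $(s,a)$,

$$\pi_{\theta'}/\pi_\theta=1+\langle v,\nabla\log\pi_\theta\rangle+\mathcal O(\|v\|^2).$$

Put $q(s)=\mathbb E_\theta[\delta_\theta^*\nabla\log\pi_\theta|s]$. By stationarity, $V_\theta(s')-V_\theta(s)$ has mean zero under $\mathbb E_{\theta'}$. Together with $\mathbb E_\theta[\delta^*_\theta|s]=0$, this gives

$$J(\theta')-J(\theta)=\mathbb E_{\theta'}[\delta_\theta^*]=\int\mathbb E_\theta\Big[\frac{\pi_{\theta'}}{\pi_\theta}\,\delta^*_\theta\,\Big|\,s\Big]\mu_{\theta'}(ds)=\langle v,\mu_{\theta'}q\rangle+\mathcal O(\|v\|^2).$$

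By (13), $\mu_{\theta'}q=\mu_\theta q+\mathcal O(\|v\|)$, so $\nabla J(\theta)=\mu_\theta q$. This is the stationary mean of the regular function $\delta^*_\theta\nabla\log\pi_\theta$, and so it is regular by Lemma C.2. □

**Proof of Lemma C.4.** The function $p=\langle\nabla\phi,F\rangle$ is regular, and $\bar p=\langle\nabla\phi,\bar F\rangle$. Take $u$ from Lemma C.2 and set

$$\Phi_t=\phi(x_t)+\beta\,u(x_t,s_t),$$

which is $\mathcal O(1)$. Since $\phi\circ\Pi\le\phi$ and $\nabla\phi$ is Lipschitz,

$$\phi(x_{t+1})\le\phi(x_t)+\beta\,p(x_t,O_t)+\mathcal O(\beta^2).$$

The projection is nonexpansive and fixes $x_t$, so $\|x_{t+1}-x_t\|=\mathcal O(\beta)$. Hence $u(x_{t+1},s_{t+1})=u(x_t,s_{t+1})+\mathcal O(\beta)$.

Now condition on the trajectory up to $s_t$, which determines $x_t$, and apply (6). We obtain

$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t+\beta\,\mathbb E\bar p(x_t)+\mathcal O(\beta^2).$$

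Sum over $\tau\le t<T$ and divide by $\beta(T-\tau)\ge\sqrt T/2$. The result is $-\operatorname{Av}\bar p\le\mathcal O(T^{-1/2})$. □
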